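# OPTIMAL BOUNDED ANCHOR MATCHING VIA A POINTWISE SIGN INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weight prior for a Bayesian neural network can be reweighted so that its outputs at finitely many anchors approach a target distribution. When the reweighting factors have a bounded ratio, the unique best approximation in KL divergence is obtained by clipping the target density ratio. The existing proof linearizes the objective, balances the contributions of the clipped regions, and settles uniqueness by a separate case analysis. We instead integrate one pointwise sign inequality. This yields a Pythagorean inequality, from which optimality and uniqueness follow together. The proof keeps the original hypotheses, has no exceptional cases, and uses only the intermediate value theorem and Gibbs' inequality. We also give short proofs, assembled from known tools, of the accompanying results on exact matching and Gaussian posteriors.

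## 1 INTRODUCTION

Prior knowledge about a regression function is often expressed by a Gaussian process, while inference in a neural network requires a prior on weights. *Anchor matching* (Anonymous, 2026, henceforth AM) connects the two by reweighting a base prior until its output distribution $\nu_0$ at finitely many inputs agrees with a target $\gamma$. AM shows that an exact match can lie at infinite KL divergence from every nondegenerate Gaussian posterior, and therefore limits the ratio between reweighting factors to $e^K$. Its analysis culminates in AM Theorem 4, which identifies the unique best approximation under this limit. We take this as the main theorem.

Two features make the theorem more than a pointwise minimization. First, only the ratio of the upper and lower bounds is prescribed, so competing reweightings take values in different intervals. Second, the objective $\mathrm{KL}(\gamma\|\nu)$ ignores the density of $\nu$ wherever $r=d\gamma/d\nu_0$ vanishes, so strict convexity of $-\log$ does not by itself give uniqueness. This set has positive $\nu_0$-mass for the ReLU networks that motivate the theorem. AM handles the two features by separate arguments.

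We handle both at once. If $s_K$ is the clipped ratio and $cs$ is a competitor rescaled into the same interval, then

$$(r-s_K)\log\frac{s_K}{cs}\ \ge\ 0. \tag{1}$$

On integration the constant $c$ disappears. What remains says that the excess cost of the competitor is at least a KL divergence between the two reweighted distributions.

Section 2 states the theorem, and Appendix A.1 contains its complete proof. Section 3 compares this proof with the original and treats the other prior-construction results of AM, none of which is needed for the main theorem.

## 2 METHODOLOGY

We first recall the bounded matching problem (Section 2.1) and then state its solution in a slightly strengthened form (Section 2.2).

### 2.1 Setup

Let $p_0$ be a probability measure on a Borel set $\Theta\subseteq\mathbb R^p$, let $T:\Theta\to\mathbb R^M$ be Borel, and put $\nu_0=T_\#p_0$. In the application, $T(w)$ lists the outputs of a network $f_w$ at $M$ anchors. Let $\gamma$ be a probability measure on $\mathbb R^M$. For $K\ge0$, the admissible anchor distributions are

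$$\mathcal V_K:=\{s\nu_0:\ \mathbb E_{\nu_0}s=1,\quad b\le s\le e^Kb\ \ \nu_0\text{-a.e. for some }b>0\}.$$

We write $\mathrm{clip}(u,a,b)=\min\{\max\{u,a\},b\}$.

Gibbs' inequality states that $\mathrm{KL}(P\|Q)\ge0$ for probability measures $P,Q$, with equality only if $P=Q$. If $sQ$ is also a probability measure, $\log s$ is bounded, and $\mathrm{KL}(P\|Q)<\infty$, then the definition of KL gives

$$\mathrm{KL}(P\|sQ)=\mathrm{KL}(P\|Q)-\mathbb E_P\log s. \tag{2}$$

### 2.2 The clipped density ratio

Clipping lowers a value only by placing it at the top of the interval, and raises a value only by placing it at the bottom. This gives (1). Choosing the interval so that clipping preserves total mass then makes the scale of the competitor irrelevant.

**Theorem 1** (Optimal bounded matching; AM Theorem 4 with a remainder). *Let $\gamma\ll\nu_0$, $\mathrm{KL}(\gamma\|\nu_0)<\infty$, $r=d\gamma/d\nu_0$, and $K\ge0$. There is $a_K\in[e^{-K},1]$ for which*

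$$s_K:=\mathrm{clip}(r,a_K,e^Ka_K)\qquad\text{satisfies}\qquad\mathbb E_{\nu_0}s_K=1. \tag{3}$$

*The distribution $\nu_K^\star=s_K\nu_0$ is the unique minimizer of $\mathrm{KL}(\gamma\|\nu)$ over $\mathcal V_K$. More precisely, every $\nu\in\mathcal V_K$ satisfies*

$$\mathrm{KL}(\gamma\|\nu)\ \ge\ \mathrm{KL}(\gamma\|\nu_K^\star)+\mathrm{KL}(\nu_K^\star\|\nu). \tag{4}$$

*If $\pi_K^\star(dw)=s_K(T(w))\,p_0(dw)$ and $\mathrm{KL}(\rho\|p_0)<\infty$, then*

$$-\log(e^Ka_K)\le\mathrm{KL}(\rho\|\pi_K^\star)-\mathrm{KL}(\rho\|p_0)\le-\log a_K\le K. \tag{5}$$

Theorem 1 contains every assertion of AM Theorem 4. The additional inequality (4) also gives stability: if a learned reweighting $\nu\in\mathcal V_K$ comes within $\varepsilon$ of the optimal value, then $\mathrm{KL}(\nu_K^\star\|\nu)\le\varepsilon$.

## 3 THEORETICAL ANALYSIS

We first identify the steps of the original proof that become unnecessary (Section 3.1). We then turn to exact matching (Section 3.2) and Gaussian posteriors (Section 3.3). AM Theorem 2 is the standard PAC-Bayes argument with a union bound, and we do not revisit it.

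### 3.1 Comparison with the original proof

The normalization (3) and the bound (5) are immediate, and we prove them as AM does. The substance of the theorem is optimality and uniqueness. Both proofs use the fact that $s_K$ sits at an endpoint wherever it differs from $r$. AM applies this fact to the linear difference $s-s_K$, whereas we apply it to the logarithmic difference. Table 1 lists the consequences.

Table 1: Steps in the two proofs of optimality and uniqueness.

| Task | AM, Appendix A.5 | This proof |
|---|---|---|
| Comparing different intervals | Bound integrals over the two clipped regions and show that a weighted sum of them cancels | The constant $\log c$ integrates to zero against $r-s_K$ |
| Returning to the KL objective | Apply $\log t\le t-1$ | The integral of (1) is already (4) |
| Uniqueness on $\{r>0\}$ | Use the equality case of the linearization | Gibbs' inequality in (4) |
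| Uniqueness on $\{r=0\}$ | Show that upper clipping occurs, deduce $b\ge a_K$, and compare total masses | No further step |
| $K=0$ | Separate case | No further step |

The case analysis disappears because of how the remainder is weighted. The error in AM's linearization is an integral against $\gamma$, which carries no information about $\{r=0\}$. The remainder in (4) is an integral against $\nu_K^\star$, which has the same null sets as $\nu_0$.

### 3.2 Exact matching at finite cost

Without a bound on the reweighting, the role of (4) is played by the Pythagorean identity of Csiszár (1975). We include this classical argument for completeness.

**Proposition 1** (Exact lift; AM Proposition 1). *If $\gamma\ll\nu_0$ and $\mathrm{KL}(\gamma\|\nu_0)<\infty$, then $\pi_\gamma(dw)=r(T(w))\,p_0(dw)$ uniquely minimizes $\mathrm{KL}(\pi\|p_0)$ subject to $T_\#\pi=\gamma$. The minimum is $\mathrm{KL}(\gamma\|\nu_0)$, and $\pi_\gamma(\cdot\mid T=z)=p_0(\cdot\mid T=z)$ for $\gamma$-a.e. $z$. Otherwise the infimum is $+\infty$.*

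For a network that is affine in its last layer, write $w=(\theta,v,b)$ and $T(w)=\Phi(\theta)v+b\mathbf 1_M$, where $\Phi(\theta)\in\mathbb R^{M\times W}$ is Borel in $\theta$ and $M\le W$. Let $E=\{\theta:\operatorname{rank}\Phi(\theta)=M\}$.

**Theorem 2** (Feature rank; AM Theorem 1). *Let $p_0$ be the product of a law $P_\theta$ for $\theta$ and a nondegenerate Gaussian law for $(v,b)$, and let $\gamma$ be a nondegenerate Gaussian. If $P_\theta(E)>0$, then $\gamma\ll\nu_0$ and $\mathrm{KL}(\gamma\|\nu_0)<\infty$, so an exact lift of finite cost exists. If $P_\theta(E)=1$, then $\nu_0$ has an everywhere-positive Lebesgue density and is equivalent to $\gamma$.*

Appendix A.2 proves Theorem 2 by conditioning on a sublevel set of a single KL divergence. This replaces AM's eigenvalue, determinant, and quadratic-form estimates.

### 3.3 Matching accuracy under Gaussian posteriors

The need for bounded reweighting comes from output events that are possible under the base prior and impossible under the target.

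**Theorem 3** (Gaussian posteriors; AM Theorem 3 with an explicit bound). *Let $p_0$ be a nondegenerate Gaussian on $\mathbb R^p$, and let $B$ be measurable with $\gamma(B)=0$ and $b_0:=p_0(T\in B)>0$. If a prior $\pi$ and a nondegenerate Gaussian $\rho$ satisfy $\mathrm{KL}(\rho\|p_0)\le C$ and $\mathrm{KL}(\rho\|\pi)\le C$ for some $C<\infty$, then*

$$\mathrm{KL}(\gamma\|T_\#\pi)\ge\exp\Big\{-\frac{C+\log2}{\eta_C}\Big\},\qquad\eta_C:=\exp\Big\{-\frac{Ce^{2C+1}+\log2}{b_0}\Big\}. \tag{6}$$

*Consequently, $\mathrm{KL}(\gamma\|T_\#\pi_n)\to0$ forces $\mathrm{KL}(\rho_n\|p_0)+\mathrm{KL}(\rho_n\|\pi_n)\to\infty$ for all nondegenerate Gaussians $\rho_n$. If one of these terms stays bounded, the other diverges.*

Appendix A.3 transfers mass from $p_0$ to $\rho$ and then from $\rho$ to $\pi$, using the same inequality twice. It needs neither compactness in total variation nor Scheffé's lemma.

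## 4 RELATED WORK

**Clipping to a fixed band.** Clipped likelihood ratios are classical in robust testing (Huber, 1965; Kassam, 1981). Fauß & Zoubir (2016; 2018) study optimization under density-band constraints. Clipping solutions also appear in private sampling (Husain et al., 2020; Park et al., 2024) and for bounded e-variables (Saha & Ramdas, 2026, Theorem 4.1). These results fix both endpoints of the band, whereas Theorem 1 also optimizes over its position.

**Clipping with a prescribed ratio.** Apart from AM, the closest work is Jacobsen et al. (2026), who construct the same normalized ratio $s_K$ for differentially private testing. Their Lemma 2.1.1 and Theorems 2.3 and 2.4 imply its optimality through a coupling bound, a private mechanism, and a large-sample limit. Their uniqueness statement concerns the dual problem of minimizing KL plus a multiple of total variation. We work directly with the primal problem and need none of these constructions.

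**Pythagorean inequalities.** Inequalities of the form (4) are known for reverse information projections onto log-convex families (Csiszár & Matúš, 2003), and $\mathcal V_K$ is such a family. A version for convex classes of clipped log-ratios appears in van der Laan & Kallus (2026, Lemma E.9). These results start from optimality and deduce the inequality. We verify the inequality directly and deduce optimality. Likewise, (1) is a logarithmic form of the usual variational inequality for projection onto an interval. Our contribution is the observation that, after rescaling, it settles both the position of the band and uniqueness.

**Mixture and Gaussian bounds.** The proof of Theorem 2 is an instance of the variational bound for KL divergence to a mixture (Hershey & Olsen, 2007), which AM itself uses for a one-unit example in its Proposition A2. For Theorem 3, a sharp comparison of forward and reverse Gaussian KL is due to Zhang et al. (2021). The simpler bound (9) and its termwise proof appear in Sanokowski et al. (2026, Appendix B.7.1). We reprove what we need and claim no novelty for these tools.

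## 5 CONCLUSION

We proved the optimal bounded matching theorem at full strength by integrating one pointwise inequality. Taking logarithms turns the free position of the band into an additive constant, and keeping the KL remainder makes uniqueness immediate. The same remainder bounds the divergence between the optimum and any nearly optimal reweighting.

## A PROOFS

Appendix A.1 relies only on Section 2.1. The other subsections also use the closed form of KL between Gaussians and the data-processing inequality, $\mathrm{KL}(F_\#P\|F_\#Q)\le\mathrm{KL}(P\|Q)$ for measurable $F$. As usual, $\mathrm{KL}(P\|Q)=\infty$ when $P\not\ll Q$.

### A.1 The main theorem

*Proof of Theorem 1.* The map $a\mapsto\mathbb E_{\nu_0}\mathrm{clip}(r,a,e^Ka)$ is $e^K$-Lipschitz, is at most $1$ at $a=e^{-K}$, and is at least $1$ at $a=1$. The intermediate value theorem gives (3), and hence $\nu_K^\star\in\mathcal V_K$.

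Let $\nu=s\nu_0\in\mathcal V_K$ with $b\le s\le e^Kb$, and put $c=a_K/b$, so that $cs\in[a_K,e^Ka_K]$. Where $r>s_K$, we have $s_K=e^Ka_K\ge cs$. Where $r<s_K$, we have $s_K=a_K\le cs$. Thus

$$(r-s_K)\Big(\log\frac{s_K}{s}-\log c\Big)\ge0\qquad\nu_0\text{-a.e.}$$

The logarithms are bounded, so we may integrate. The term in $\log c$ vanishes because $\mathbb E_{\nu_0}r=\mathbb E_{\nu_0}s_K=1$. With (2), this gives

$$\mathrm{KL}(\gamma\|\nu)-\mathrm{KL}(\gamma\|\nu_K^\star)=\mathbb E_{\nu_0}\Big[r\log\frac{s_K}{s}\Big]\ \ge\ \mathbb E_{\nu_0}\Big[s_K\log\frac{s_K}{s}\Big]=\mathrm{KL}(\nu_K^\star\|\nu).$$

This is (4). By Gibbs' inequality, the right side is positive unless $\nu=\nu_K^\star$, which proves optimality and uniqueness.

Finally, $\pi_K^\star$ is a probability measure by (3). By (2), the difference in (5) equals $-\mathbb E_\rho\log s_K(T(w))$, and (5) follows from $e^{-K}\le a_K\le s_K\le e^Ka_K$. □

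### A.2 Exact matching

*Proof of Proposition 1.* Data processing gives $\mathrm{KL}(\pi\|p_0)\ge\mathrm{KL}(\gamma\|\nu_0)$ for every feasible $\pi$, which settles the infinite case. In the finite case, for Borel sets $A$ and $B$,

$$\pi_\gamma(A\cap\{T\in B\})=\int_Bp_0(A\mid T=z)\,r(z)\,\nu_0(dz)=\int_Bp_0(A\mid T=z)\,\gamma(dz).$$

This identifies both the anchor distribution of $\pi_\gamma$ and its conditional distributions. If $\pi\ll p_0$ is feasible, then $r(T)>0$ holds $\pi$-a.s., so $\pi\ll\pi_\gamma$ and

$$\mathrm{KL}(\pi\|p_0)=\mathrm{KL}(\pi\|\pi_\gamma)+\mathbb E_\pi\log r(T)=\mathrm{KL}(\pi\|\pi_\gamma)+\mathrm{KL}(\gamma\|\nu_0).$$

All other feasible priors have infinite cost. Gibbs' inequality completes the proof. □

*Proof of Theorem 2.* For $\theta\in E$, the linear map $(v,b)\mapsto T(w)$ is surjective. The conditional law of $T(w)$ is then a nondegenerate Gaussian, with density $q_\theta(z)>0$ jointly Borel in $(\theta,z)$. Hence $d(\theta):=\mathrm{KL}(\gamma\|q_\theta)$ is Borel and finite on $E$, and $D=\{\theta\in E:d(\theta)\le C\}$ has positive probability for some finite $C$.

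Let $\mu$ be the law of $(\theta,T(w))$ under $p_0$, and let $\varphi$ be the density of $\gamma$. The product law $P_\theta(\cdot\mid D)\otimes\gamma$ has density $\mathbf 1_D(\theta)\varphi(z)/(P_\theta(D)q_\theta(z))$ with respect to $\mu$. Projecting onto $z$ gives

$$\mathrm{KL}(\gamma\|\nu_0)\le\mathrm{KL}\big(P_\theta(\cdot\mid D)\otimes\gamma\,\big\|\,\mu\big)=\mathbb E[d(\theta)\mid D]-\log P_\theta(D)<\infty.$$

In particular $\gamma\ll\nu_0$, and Proposition 1 supplies the lift.

If $P_\theta(E)=1$, Tonelli's theorem shows that $\int q_\theta(z)\,P_\theta(d\theta)>0$ is a density of $\nu_0$; we set it to $1$ on the null set where it is infinite. Thus $\nu_0$ and $\gamma$ are both equivalent to Lebesgue measure. □

### A.3 Gaussian posteriors

*Proof of Theorem 3.* For probability measures $P,Q$ and an event $D$ with $x=P(D)$ and $y=Q(D)$, data processing gives

$$\mathrm{KL}(P\|Q)\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge x\log\frac1y-\log2. \tag{7}$$

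When $P(D)>0$, this rearranges to

$$Q(D)\ge\exp\Big\{-\frac{\mathrm{KL}(P\|Q)+\log2}{P(D)}\Big\}. \tag{8}$$

Choose affine coordinates in which $p_0=\mathcal N(0,I)$ and $\rho=\mathcal N(m,\operatorname{diag}(t_i))$. With $I_i$ the interval between $1$ and $t_i$, the Gaussian KL formulas read

$$2\,\mathrm{KL}(\rho\|p_0)=\sum_i\Big(m_i^2+\int_{I_i}\frac{|u-1|}{u}\,du\Big),\qquad2\,\mathrm{KL}(p_0\|\rho)=\sum_i\Big(\frac{m_i^2}{t_i}+\int_{I_i}\frac{|u-1|}{u^2}\,du\Big).$$

The first integral equals $t_i-1-\log t_i$ and is at most $2C$, so $1/u\le e^{2C+1}$ on $I_i$. Comparing the two sums term by term gives

$$\mathrm{KL}(p_0\|\rho)\le Ce^{2C+1}. \tag{9}$$

Now take $D=T^{-1}(B)$. Applying (8) to $(p_0,\rho)$ gives $\rho(D)\ge\eta_C$. Applying it to $(\rho,\pi)$ then gives $\pi(D)\ge\exp\{-(C+\log2)/\eta_C\}$. Since $\gamma(B)=0$, the first inequality in (7) yields

$$\mathrm{KL}(\gamma\|T_\#\pi)\ge-\log(1-\pi(D))\ge\pi(D),$$

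which proves (6).

If $\mathrm{KL}(\gamma\|T_\#\pi_n)\to0$, then for each fixed $C$ the bound (6) fails for all large $n$. Hence $\mathrm{KL}(\rho_n\|p_0)+\mathrm{KL}(\rho_n\|\pi_n)>C$ for all large $n$. □
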